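\documentclass{amsart}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{prob}[theorem]{Problem}

\renewcommand{\S}{\mathfrak S}
\newcommand{\tv}{\mathsf v}
\newcommand{\tp}{\mathsf p}
\newcommand{\tu}{\mathsf u}
\newcommand{\td}{\mathsf d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\dd}{dd}

\title[Foata--Strehl actions stop at length four]{Foata--Strehl actions on permutations avoiding a pattern and its reverse stop at length four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
A Foata--Strehl action is an action of $\mathbb Z_2^n$ on a set of permutations of $\{1,\dots,n\}$ that preserves the peak and valley letters and switches each other letter independently between double ascent and double descent. For a pattern $\sigma$ of length at least $3$, we prove that the permutations avoiding $\sigma$ and its reverse carry such an action for every $n$ if and only if $\sigma$ is $132$, $231$, $1342$, $2431$, $2413$ or $3142$. An action implies that the $\gamma$-coefficients of the descent polynomial count the avoiding permutations with no double descents, and Wang asked which $\sigma$ have this weaker property. We show that every pattern of length at least $5$ fails it, with the possible exception of two patterns of length $6$ and $2E_m$ explicit patterns of each length $2m+1\ge7$, where $E_m$ is the Euler number.
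\end{abstract}

\maketitle

\section{Introduction}
Let $\S_n$ be the set of permutations of $[n]$, with the convention $\pi(0)=\pi(n+1)=\infty$. Each letter of $\pi$ is a \emph{valley}, a \emph{peak}, a \emph{double ascent} or a \emph{double descent}, according to how it compares with its two neighbors. We denote these types by $\tv,\tp,\tu,\td$. The \emph{type word} of $\pi$ lists the types of the letters $1,2,\dots,n$ in this order. A letter $x$ of type $\tu$ or $\td$ is \emph{free}, and we set $\eps_x=1$ or $\eps_x=-1$ respectively. Let $\des(\pi)$ and $\dd(\pi)$ count descents and double descents. If $\pi$ has $k$ peaks, then it has $n-1-2k$ free letters and $\des(\pi)=k+\dd(\pi)$.

Write $\sigma^r$ for the reverse of a pattern $\sigma$, and $\S_n(\sigma,\sigma^r)$ for the set of permutations avoiding both. We call $\sigma$ \emph{admissible} if, for all $n\ge1$,
\begin{equation}\label{eq:FS}
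\sum_{\pi\in\S_n(\sigma,\sigma^r)}t^{\des(\pi)}
=\sum_{\substack{\pi\in\S_n(\sigma,\sigma^r)\\ \dd(\pi)=0}}t^{\des(\pi)}(1+t)^{n-1-2\des(\pi)}.
\end{equation}
The same identity for all of $\S_n$ is the $\gamma$-expansion of Foata and Sch\"utzenberger \cite{FSch}. It can be proved with the Modified Foata--Strehl (MFS) action \cite{Br,FSt}, and the proof uses only the following features of that action.

A \emph{Foata--Strehl action} on a subset of $\S_n$ is a family of commuting involutions $\varphi_1,\dots,\varphi_n$ of the subset such that $\varphi_x$ fixes $\pi$ when $x$ is not free, and otherwise switches the type of $x$ between $\tu$ and $\td$ while keeping all other types. Nothing is assumed about how the letters move. By numbering the permutations of each type word, we see that an action exists exactly when the subset is \emph{balanced}, meaning that the number of its elements with a given type word is unchanged when a $\tu$ is replaced by $\td$. We call $\sigma$ balanced if $\S_n(\sigma,\sigma^r)$ is balanced for every $n$. Balanced patterns are admissible.

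Fu, Lin, and Zeng \cite{FLZ} proved \eqref{eq:FS} for the separable permutations $\S_n(2413,3142)$, although these are not MFS-invariant, and Lin settled length $4$.

\begin{theorem}[Lin \cite{Lin}]\label{thm:Lin}
The admissible patterns of length $4$ are $1342$, $2431$, $2413$ and $3142$.
\end{theorem}

Wang \cite[Theorem 1.5]{Wang} then showed that $(\des,\dd)$ has the same distribution on separable permutations as on an MFS-invariant class; see \cite{FLW} for a refinement. She asked which longer patterns are admissible \cite[Problem 5.4]{Wang}. Admissibility is necessary for any analogue of her theorem. Our first result determines all the patterns for which an action exists.

\begin{theorem}\label{thm:action}
A pattern of length at least $3$ is balanced if and only if it is one of $132$, $231$, $1342$, $2431$, $2413$, $3142$.
\end{theorem}

Our second result answers Wang's question outside an explicit family. Let $m\ge2$, and let $\sigma=LcR\in\S_{2m+1}$ have no free letters, where $|L|=|R|=m$. We call $\sigma$ \emph{nested} if
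\begin{itemize}
\item $c$ is $1$ or $2m+1$;
\item the valleys in $L$ are smaller, and the peaks in $L$ larger, than all letters of $R$;
\item the valleys in $L$ have the same relative order as those in $R^r$, and so do the peaks.
\end{itemize}
The first examples are $25143$, $1627453$ and $2617354$. A nested pattern is determined by the relative order of $R$, which can be any alternating permutation ending in a descent. So the nested patterns of length $2m+1$ are counted by the Euler number $E_m$.

\begin{theorem}\label{thm:weak}
Let $\sigma$ have length $\ell\ge5$, and suppose that neither $\sigma$ nor $\sigma^r$ is $246153$ or a nested pattern of length at least $7$. Then \eqref{eq:FS} fails for some $n\le3\ell$. In particular, no pattern of length $5$, or of even length at least $8$, is admissible.
\end{theorem}

We do not decide whether the excluded patterns are admissible. The case $\ell=5$ corrects \cite[Remark 5.5]{Wang}, where five pairs of patterns are checked for $n\le7$ and stated to be admissible because of MFS-invariance. That invariance fails. For instance, $153264$ contains $13254$, while $152364$ lies in the same orbit and avoids $13254$ and its reverse.

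Section \ref{sec:exist} proves that the six patterns are balanced, with a product formula for separable permutations. Sections \ref{sec:even} and \ref{sec:odd} prove Theorem \ref{thm:weak}, and Section \ref{sec:rest} completes Theorem \ref{thm:action}.

Throughout, an \emph{avoider} avoids $\sigma$ and $\sigma^r$, and an \emph{occurrence} is an occurrence of either. The $k$th smallest letter of an occurrence \emph{plays} $k$. The \emph{islands} of $\pi$ at level $h$ are its maximal factors of letters at most $h$, and the factors between consecutive islands are \emph{gaps}. We often build $\pi$ level by level, following Fran\c{c}on and Viennot \cite{FV}. A valley creates an island, a peak joins two islands, and a letter $\tu$ or $\td$ is attached to the right or left end of an island, respectively.

\section{Proof of the existence of the actions}\label{sec:exist}
The permutations avoiding $132$ and $231$ are those with no peak. There is one for each type word, so these patterns are balanced.

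In general a type word has the form $\tv w$, where the letters $\tv$ and $\tp$ of $w$ match like brackets. A factor $\tv w'\tp$ between matching letters is an \emph{arch}. The word $w'$ factors uniquely into free letters and arches, which we call the \emph{children} of the arch.

\begin{theorem}
The number of separable permutations with type word $\tv w$ is
\[
\prod_{\text{arches $\alpha$ of $w$}}\bigl(2+\#\{\text{children of }\alpha\}\bigr).
\]
In particular, $2413$ and $3142$ are balanced.
\end{theorem}
\begin{proof}
We vary the boundary values as in \cite{Lin,Wang}, but use noncommuting variables. For $i,j\in\{0,\infty\}$, let $X_{ij}$ be the sum of the type words of all nonempty separable permutations, computed with $\pi(0)=i$ and $\pi(n+1)=j$. Put $V=X_{\infty\infty}$, $P=X_{00}$, $U=X_{0\infty}$, $D=X_{\infty0}$.

A separable permutation of length at least $2$ is uniquely either a direct sum $\alpha\oplus\beta$ with $\alpha$ sum-indecomposable, or a skew sum $\alpha\ominus\beta$ with $\beta$ skew-indecomposable. The indecomposable factors therefore have series $X_{i\infty}(1+U)^{-1}$ and $X_{\infty j}(1+D)^{-1}$, and
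\[
X_{ij}=x_{ij}+X_{i\infty}(1+U)^{-1}X_{0j}+X_{\infty j}(1+D)^{-1}X_{i0},
\]
where $x_{ij}$ is the type of a single letter. With $T=(1+U)^{-1}+(1+D)^{-1}-1$, this gives
\[
\tv=VT,\qquad \tp=TP,\qquad \tu+\td=1-T-V(T+1)P.
\]
Setting $M=1-T$, we get $V=\tv(1-M)^{-1}$ and
\[
M=\tu+\td+\tv(T^{-1}+T^{-2})\tp=\tu+\td+\sum_{k\ge0}(2+k)\,\tv M^k\tp,
\]
which is the stated formula.
\end{proof}

\begin{proposition}
The patterns $1342$ and $2431$ are balanced.
\end{proposition}
\begin{proof}
Insert the letters in increasing order. A letter $x$ never plays $3$ exactly when, at level $x$, every letter separated from $x$ by a gap is smaller than every letter on the opposite side of $x$. If the current islands are $I_1,\dots,I_k$, the legal moves are therefore the following and their mirror images:
\begin{itemize}
\item put $\tv$ or $\tu$ at the far right;
\item attach $\td$ to $I_k$, if all of $I_k$ exceeds all of $I_1,\dots,I_{k-1}$;
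\item join $I_{k-1}$ and $I_k$ by $\tp$, if all of $I_k$ exceeds all of $I_1,\dots,I_{k-2}$.
\end{itemize}

We claim that when $k\ge2$ an arch can be inserted in exactly two ways, one adding all its letters to the first island and one adding them to the last. Say its opening letter goes to the far right. By induction, each child goes to the first or last island. The first island contains a letter smaller than the opening letter, so the closing letter must join the last two islands. This is legal exactly when every child went to the last island, which each child can do in one way. The claim follows.

Now let $k=1$, with island $A$. A free letter can be inserted in one way. An arch starts with a new island $B$ on either side of $A$, and its closing letter is always legal. There are $2$ ways in which all children go to $B$. Otherwise, consider the first child that goes to $A$. If it is free, it determines the side of $B$, and if it is an arch, both sides work. Each later child can be inserted in one way if it is free and in two ways if it is an arch. None of these counts distinguishes $\tu$ from $\td$.
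\end{proof}

\section{Patterns of even length}\label{sec:even}
Define the \emph{defect} of $\pi$ as its term on the left of \eqref{eq:FS} minus its term, if any, on the right. The defects sum to zero over $\S_n$. Hence \eqref{eq:FS} holds exactly when they sum to zero over the non-avoiders.

\begin{lemma}\label{lem:free}
If $\sigma$ has length $\ell\ge3$ and \eqref{eq:FS} holds for $n=\ell$, then $\sigma$ has no free letter when $\ell$ is odd, and one free letter when $\ell$ is even.
\end{lemma}
\begin{proof}
If there are $f\ge2$ free letters, the defects of $\sigma$ and $\sigma^r$ at $t=1$ sum to $2$ or $2-2^f$. Thus $f\le1$, and $f\equiv\ell-1\pmod 2$.
\end{proof}

In a permutation with $m$ peaks, give the valleys and peaks the \emph{sites} $-m,\dots,m$ from left to right. A free letter between sites $s$ and $s+1$ has site $s+\frac12$, where the boundaries count as $\pm(m+1)$. Reversal negates sites.

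\begin{lemma}\label{lem:site}
Let $\pi$ and $\sigma$ both have $m$ peaks. In an occurrence of $\sigma$ in $\pi$, a letter playing a letter of site $s$ has site within $\frac12$ of $s$, and has site exactly $s$ if $s\notin\mathbb Z$. Conversely, if $\sigma$ has no free letters, then any letters satisfying these conditions whose values are ordered as in $\sigma$ form an occurrence.
\end{lemma}
\begin{proof}
Strictly between the letters playing two consecutive valleys there is a peak of $\pi$, and this accounts for all $m$ peaks. This locates the letters playing valleys. Those playing peaks are located dually, using the $m+1$ valleys. A letter playing a double ascent of site $s$ follows a smaller letter near the valley $s-\frac12$ and precedes a larger one near the peak or boundary $s+\frac12$, so it lies strictly between these sites. Double descents are symmetric. For the converse, letters chosen for adjacent sites are in the correct positional order, either by their sites or because they lie in the same monotone run.
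\end{proof}

We will use the well-known fact that
\begin{equation}\label{eq:del}
\parbox{0.8\textwidth}{deleting either of two letters gives the same pattern if and only if they lie in a common monotone factor of consecutive values.}
\end{equation}
Indeed, the two patterns agree when shifting the factor between the two letters by one position preserves all comparisons.

\begin{proposition}\label{prop:even}
If $\sigma$ has even length $\ell\ge6$ and \eqref{eq:FS} holds for $n=\ell$ and $n=\ell+1$, then $\sigma$ or $\sigma^r$ is $246153$.
\end{proposition}
\begin{proof}
Write $\ell=2m+2$. We may assume that the only free letter $c$ of $\sigma$ is a double ascent. There are $(\ell+1)^2$ ways to insert a letter into $\sigma$. Discard the $2\ell$ in which the new letter and its left neighbor have adjacent values. By \eqref{eq:del}, the remaining $\ell^2+1$ give each permutation in $\S_{\ell+1}$ containing $\sigma$ once.

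Each new value fits into each of the $m+1$ increasing runs. So $g=(\ell+1)(m+1)-\ell$ of these permutations have $m$ peaks and two double ascents. To get $m+1$ peaks, we must insert a larger letter just before $c$ or a smaller one just after $c$, which leaves $\ell$ permutations after discarding. The other $\ell^2+1-g-\ell=g+1$ have $m$ peaks and one free letter of each type, since an insertion adds at most one descent. Including $\sigma^r$, the total defect is $(2-N)t^{m+1}$, where $N$ counts the $\pi\in\S_{\ell+1}$ with $m$ peaks containing both patterns. Hence such a $\pi$ exists.

Suppose that deleting the letter $i$ from $\pi$ gives $\sigma$ and deleting $j$ gives $\sigma^r$. After possibly reversing $\pi$, we have $i<j$. Let $w_k$ be the site of $k$ in $\sigma$. By Lemma \ref{lem:site}, $c$ is played by a double ascent in the first occurrence and by a double descent in the second. Therefore $i\le c<j$, and the two free letters of $\pi$ are $c$ and $c+1$, with sites $-w_c$ and $w_c$.

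A letter $k\notin[i,j]$ has site $w_k=-w_k=0$, so there is at most one such letter. A non-free letter with $i<k<j$ has site $w_{k-1}=-w_k$. Two consecutive such letters would give $w_{k-1}=w_{k+1}$, so $i\ge c-2$ and $j\le c+3$. Thus $\ell+1\le7$, and equality holds throughout.

Now $m=2$ and site $0$ is a valley, so $w_1=0$ and $c=4$. We have $w_2=-w_3$ and $w_6=-w_5$. The letter $4$ plays $3$ in $\sigma$ and the letter $5$ plays $5$ in $\sigma^r$, so $\{w_2,w_6\}=\{w_4\pm\frac12\}$. Hence $246$ is a factor of $\sigma$. This forces $w_2=-2$ and $w_6=-1$, and so $\sigma=246153$.
\end{proof}

\section{Patterns of odd length}\label{sec:odd}
Let $\pi'$ be an avoider and let $x$ be a new value. The \emph{slots} for $x$ are the left ends (sign $-1$) and right ends (sign $+1$) of the islands at level $x$. These are the positions where $x$ becomes free, and inserting it there changes no other type. A slot is \emph{allowed} if the result is an avoider.

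\begin{lemma}\label{lem:hop}
If $x$ plays a valley when placed in some slot, it also does so at the other end of the island. If it plays a peak, then the slot borders a gap, and $x$ also plays a peak at the other end of the gap.
\end{lemma}
\begin{proof}
In the first case the neighbors of $x$ in the occurrence are larger than $x$, so the occurrence has no letter in the island. The second case is dual.
\end{proof}

In the rest of this section $\sigma$ has length $\ell=2m+1\ge5$ and no free letters. Call $(\pi,x)$ \emph{critical} if $x$ is free in $\pi$, the permutation $\pi-x$ obtained by deleting $x$ is an avoider, and $x$ plays a peak in one occurrence and a valley in another. By Lemma \ref{lem:hop} and inclusion--exclusion,
\begin{equation}\label{eq:crit}
\sum_{\text{allowed slots}}\eps_x=\sum_{\text{slots giving a critical pair}}\eps_x.
\end{equation}

Suppose that no critical pair has fewer than $k$ peaks, as is clear for $k=m$. Then \eqref{eq:crit} shows that the avoiders with fewer than $k$ peaks are balanced. Let $N_j$ count the avoiders of length $n$ with $k$ peaks and $j$ double descents. The coefficients of $t^{k+1}$ on the two sides of \eqref{eq:FS} then differ by
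\begin{equation}\label{eq:Delta}
\Delta_{n,k}=(n-1-2k)N_0-N_1=\sum\eps_x,
\end{equation}
where the sum is over the critical pairs of length $n$ with $k$ peaks and $\dd(\pi-x)=0$.

Group the sites into the classes $\{-m,-m+1\},\dots,\{m-2,m-1\},\{m\}$, and write $[s]$ for the class of $s$. The classes index the increasing runs of a permutation with $m$ peaks and no double descents. The \emph{run word} of such a permutation lists the runs containing $1,2,\dots$. Let $W$ and $\ol W$ be the run words of $\sigma$ and $\sigma^r$, and write $\preceq$ for the subsequence order. A permutation with run word $Z$ contains $\sigma$ exactly when $W\preceq Z$.

Call a cell $(i,j)\in[\ell]^2$ a \emph{match} if $W_i=\ol W_j$. Call it \emph{adjacent} if the site of $i$ in $\sigma$ and the site of $j$ in $\sigma^r$ differ by $1$.

\begin{lemma}\label{lem:words}
The critical pairs with $m$ peaks and $\dd(\pi-x)=0$ are in bijection with the choices of an adjacent cell $(i,j)$ and words $Z_1,Z_2$ on the $m+1$ classes such that
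\begin{itemize}
\item the longest prefixes of $W,\ol W$ contained in $Z_1$ have lengths $i-1,j-1$;
\item the longest suffixes of $W,\ol W$ contained in $Z_2$ have lengths $\ell-i,\ell-j$.
\end{itemize}
Moreover, $\eps_x=1$ if and only if $(i,j)$ is a match.
\end{lemma}
\begin{proof}
Let $Z_1Z_2$ be the run word of $\pi-x$, split at the value $x$. By Lemma \ref{lem:site}, $x$ plays $i$ in an occurrence of $\sigma$ exactly when its site is within $\frac12$ of that of $i$, $W_{<i}\preceq Z_1$, and $W_{>i}\preceq Z_2$. If this held for two values of $i$, we would have $W\preceq Z_1Z_2$. So in a critical pair, $x$ plays a unique letter $i$ of $\sigma$ and a unique letter $j$ of $\sigma^r$, and its site is midway between theirs. This gives the sign and the two conditions.

Conversely, suppose the conditions hold. Then $Z_1Z_2$ contains neither $W$ nor $\ol W$. For adjacent valley and peak sites $a,b$, we need $[a][b]\preceq Z_1Z_2$. This is supplied by $W_{<i}W_{>i}$ or by $\ol W_{<j}\ol W_{>j}$, unless $a,b$ are the sites of $i$ and $j$. In that case one of the two words supplies $[a]$ in $Z_1$, and the other supplies $[b]$ in $Z_2$. Thus $Z_1Z_2$ is the run word of a permutation with $m$ peaks and no double descents, and the required slot for $x$ exists.
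\end{proof}

The main point is that the signs in \eqref{eq:Delta} cannot cancel for all $n$.

\begin{lemma}\label{lem:cancel}
If $\Delta_{n,m}=0$ for all $n\le3\ell$, then there is no critical pair with $m$ peaks and $\dd(\pi-x)=0$.
\end{lemma}
\begin{proof}
Read $Z_1$ from the left, matching $W$ and $\ol W$ greedily. The indices of the next letters needed trace a path of cells from $(1,1)$ to $(i,j)$. At a match, $m$ letters cause no move and one causes a diagonal step. At any other cell, $m-1$ letters cause no move, one causes a horizontal step, and one causes a vertical step. Reading $Z_2$ from the right gives a similar path from $(\ell,\ell)$ to $(i,j)$.

Weight each word $Z$ by $z^{|Z|+1}$, and put $s=z/(1-(m-1)z)$. On a given path, a match contributes $z/(1-mz)=s/(1-s)$ and any other cell contributes $s$. If the two paths have $k\le\ell-1$ diagonal steps in all, then they have $2\ell-k$ cells in all. Among these, $k+2$ are matches if $(i,j)$ is a match, and $k$ are matches otherwise. Hence
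\[
\sum_n\Delta_{n,m}z^{n+1}=s^{2\ell}\left(\frac{P_+(\theta)}{(1-s)^2}-P_-(\theta)\right),\qquad \theta=\frac1{s(1-s)},
\]
where the polynomial $P_\pm$ counts, by $k$, the pairs of paths with $\eps_x=\pm1$.

Multiplying by $((1-s)/s)^{\ell+1}$ gives a polynomial in $s$ of degree at most $2\ell$. By hypothesis it is $O(s^{2\ell+1})$, so $P_+(\theta)=(1-s)^2P_-(\theta)$ identically. The substitution $s\mapsto1-s$ fixes $\theta$, so also $P_+(\theta)=s^2P_-(\theta)$. Therefore $P_+=P_-=0$.
\end{proof}

\begin{proposition}\label{prop:odd}
If \eqref{eq:FS} holds for all $n\le3\ell$, then $\sigma$ or $\sigma^r$ is nested.
\end{proposition}
\begin{proof}
Take a class $\kappa=\{a,b\}$ with valley site $a$ and peak site $b=a+1$. Write $W=X\kappa X'\kappa Y$ and $\ol W=\ol X\kappa\ol X'\kappa\ol Y$. If $X\not\preceq\ol X$ and $\ol Y\not\preceq Y$, then
\[
Z_1=\ol X\kappa\ol X'X,\qquad Z_2=\ol YX'\kappa Y
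\]
satisfy Lemma \ref{lem:words} for the first $\kappa$ of $W$ and the second $\kappa$ of $\ol W$. This contradicts Lemma \ref{lem:cancel}. By symmetry,
\begin{equation}\label{eq:XY}
(X\preceq\ol X\text{ or }\ol Y\preceq Y)\quad\text{and}\quad(\ol X\preceq X\text{ or }Y\preceq\ol Y).
\end{equation}
Negating all sites shows that \eqref{eq:XY} also holds for $b=a-1$, provided the words are formed by grouping each valley with the peak on its left.

Let $\sigma_s$ be the letter of $\sigma$ at site $s$. The site $s$ contributes position $\sigma_s$ of $W$ and position $\sigma_{-s}$ of $\ol W$. If $a=0$, then $|X|=|\ol X|$ and $|Y|\ne|\ol Y|$, so $X=\ol X$. Comparing first letters gives $\sigma_0=1$. Dually, $b=0$ gives $\sigma_0=\ell$.

If $a,b\ne0$, both pairs of lengths differ. So either $X\preceq\ol X$ and $Y\preceq\ol Y$, or both reverse relations hold. In particular, $\sigma_a<\sigma_{-a}$ if and only if $\sigma_b>\sigma_{-b}$. Moving along the left half, and reversing $\sigma$ if necessary, we obtain
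\[
X\preceq\ol X\quad\text{and}\quad Y\preceq\ol Y\qquad\text{for all adjacent }a,b<0.
\]
Every negative site belongs to such a pair. Comparing which classes appear in these words shows that the valleys of the left half are ordered like their mirror images, and likewise for the peaks.

Suppose that $\sigma_{a'}<\sigma_{-a'}<\sigma_a$ for valley sites $a,a'<0$. Then $[a'][-a']\preceq X\preceq\ol X$, while the first $[-a']$ of $\ol W$ precedes every $[a']$. So $[-a']$ contains a peak site $-b'$ with $\sigma_{b'}<\sigma_{-a}$. Also $[a'][-a'][-a']\not\preceq X$, so $\sigma_{-b'}>\sigma_a$. We have $b'<0$, since a peak at site $0$ equals $\ell$. A word $Y$ belonging to $b'$ contains all copies of $[-a]$ in $W$, so the corresponding $\ol Y$ contains all copies in $\ol W$. This gives $\sigma_a>\sigma_{-b'}$, a contradiction. Hence the left valleys are below all right valleys, and so below the whole right half.

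Finally, suppose that $\sigma_{b'}>\sigma_{-b'}>\sigma_b$ for peak sites $b,b'<0$. Then $[-b'][b']\preceq Y\preceq\ol Y$, while the last $[-b']$ of $\ol W$ follows every $[b']$. So the valley site $-a'\in[-b']$ satisfies $\sigma_{a'}>\sigma_{-b}$. Since $a'\le0$, this contradicts what we have proved. Hence the left peaks are above the whole right half, and $\sigma$ is nested.
\end{proof}

The only nested pattern of length $5$ is $25143$. Together with Lemma \ref{lem:free} and Propositions \ref{prop:even} and \ref{prop:odd}, the next result therefore proves Theorem \ref{thm:weak}.

\begin{proposition}
For $\sigma=25143$, the identity \eqref{eq:FS} fails at $n=9$.
\end{proposition}
\begin{proof}
An occurrence consists of an increasing pair, then its smallest letter, then a decreasing pair, where the intervals of values spanned by the two pairs are nested. We classify the critical pairs $(\pi,x)$ with at most three peaks. Every occurrence uses $x$. Hence $x$ cannot play $5$, since its larger neighbor could replace it. Up to reversal, $\pi$ therefore has a subsequence $ab\mu xc$ with $\mu<a<c<x<b$. Similarly $x$ cannot play $1$, so it is first or last in another occurrence. When $n=9$ and there are three peaks, let $y$ be the other free letter.

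\medskip\noindent
\underline{Case 1:} The other occurrence is $xe\nu gf$. If $f<x<e<g$, we find an occurrence without $x$: it is $ae\nu gf$ if $f<a$, and otherwise $be\nu gf$ or $ab\mu ef$ according as $b<e$ or $b>e$. So $x<f<g<e$. There are three peaks. If the non-free letters are $v_0p_1v_1p_2v_2p_3v_3$, then $x$ lies between $v_1$ and $p_2$, and $\eps_x=1$. None of
\[
ap_2v_2gf,\quad ap_1v_1gf,\quad p_1p_2v_2gf,\quad p_1p_2v_2p_3f
\]
is an occurrence, which forces
\[
v_1<a<v_2<x<f<p_1<p_3<p_2,
\]
with $a$ before $p_1$ and $f$ after $p_3$. Conversely, these conditions make $x$ play both a peak and a valley. For $n=8$ they give only $26148375$. For $n=9$ there are three possibilities.
\begin{itemize}
\item We can take $a=v_0$ and $f=v_3$. Then $\pi-y$ has pattern $26148375$. Case 2 gives nothing of length $8$, so by \eqref{eq:crit} the allowed slots for $y$ in $\pi-x-y$ have sign sum $1$ if $v_2<y<v_3$, and $0$ otherwise. As $y$ may be just below or just above $x$, these contribute $2$ to $\sum\eps_x\eps_y$.
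\item We have $v_0<v_1$ and $a=y$. Then $v_0=1$, so $y$ cannot play a peak. Its two positions beside $v_0$ cancel by Lemma \ref{lem:hop}.
\item We have $v_3<x$ and $f=y$. If $v_3=1$, the two positions of $y$ cancel in the same way. Otherwise, since $v_0p_1v_1p_3v_3$, $v_0p_1v_1v_2v_3$ and $v_0p_1v_1yv_3$ are not occurrences, $v_3>v_2$ and $y$ follows $v_3$. This gives the critical pair $(271593846,5)$, which contributes $1$.
\end{itemize}

\medskip\noindent
\underline{Case 2:} The other occurrence is $fg\nu ex$. Since $fg\nu ec$ is not an occurrence, either
\[
\text{(i)}\ \ c<f<x<e<g\qquad\text{or}\qquad\text{(ii)}\ \ c<\nu<x<f<g<e.
\]
Let $p>x$ be the largest letter positioned between $\mu$ and $c$. Considering $ab\mu pc$ gives $p>b$.

Suppose $g$ precedes $\mu$. Considering $fg\mu pc$ and $ag\mu pc$ shows that $p<g$ and that $a$ follows $g$. In (i), $fb\mu pc$ is then an occurrence. In (ii), $e>p$ precedes $\mu$, so either $ae\mu pc$ is an occurrence or $fg\nu eab\mu pc$ is a subsequence with four peaks. Hence $g$ follows $\mu$, and $\pi$ has three peaks.

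It follows that $\nu>a$, since otherwise $\nu$ could serve as $\mu$. Considering $ab\mu\nu c$ and $ab\mu ec$ gives $\nu<c$ and $b<e$, so (i) holds. Considering $fb\mu ec$ and $ab\mu f\nu$ shows that $f$ is positioned between $b$ and $\mu$. For $n\le9$ this leaves only the critical pair $(275193864,6)$, which contributes $1$.

\medskip
In particular, no critical pair has fewer than three peaks. The site of $x$ distinguishes the two cases and their mirror images. Exactly one of $\pi$ and $\pi^r$ has $\eps_y=1$, so \eqref{eq:Delta} gives $\Delta_{9,3}=2+1+1=4$.
\end{proof}

\section{Proof that the remaining patterns are not balanced}\label{sec:rest}
By Section \ref{sec:exist}, Lemma \ref{lem:free}, and Theorems \ref{thm:Lin} and \ref{thm:weak}, the next two propositions complete the proof of Theorem \ref{thm:action}. Both use the fact that in a balanced set, $\sum\eps_x\eps_y=0$ over the permutations with prescribed peak and valley letters, for any two free letters $x\ne y$.

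\begin{proposition}
The pattern $246153$ is not balanced.
\end{proposition}
\begin{proof}
We sum $\eps_4\eps_7$ over the avoiders in $\S_9$ with valleys $1,2,3,5$ and peaks $6,8,9$. Fix $\pi-4$. By Lemma \ref{lem:hop}, the signs of the allowed slots for $4$ cancel unless $4$ can play $4$. That requires $1,2,3$ to appear in the order $213$ or $312$, and these two orders contribute equally by reversal.

Let $\pi-4=A2B1C3E$. The letter $4$ can play $4$ only just after $2$, and it does so there exactly when $\max B>\min C$. So the sign sum is $-1$ if $\max B>\min C$ and $A42B1C3E$ is an avoider, and it is $0$ otherwise.

Deleting $7$ from $A42B1C3E$ leaves one of the $24$ permutations in the table below. Number the six slots for $7$ from left to right, so that slot $i$ has sign $(-1)^i$. Each entry lists the slots for which both conditions hold.
\[
\begin{array}{c|cccccc}
PQR&689&698&869&968&896&986\\ \hline
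5P42Q1R3&4&13456&\emptyset&\emptyset&\emptyset&1456\\
42P5Q1R3&\emptyset&\emptyset&4&13456&\emptyset&\emptyset\\
42P1Q5R3&\emptyset&\emptyset&12346&13456&\emptyset&1456\\
42P1Q3R5&\emptyset&\emptyset&123456&13456&4&13456
\end{array}
\]
The rows have sign sums $0,0,0,-1$. Hence $\sum\eps_4\eps_7=2$.
\end{proof}

\begin{proposition}
No nested pattern of length $\ell=2m+1\ge7$ is balanced.
\end{proposition}
\begin{proof}
Let $\sigma=LcR$ and $q=\lceil m/2\rceil$. The $q$ largest letters precede $R$, and the next $m$ largest form $R$. The letters $1,\dots,q+2$ are valleys and $\ell-q,\dots,\ell$ are peaks. The $q$ largest letters cut $\sigma$ into factors that each contain one of $1,\dots,q+1$. So $\sigma$ has at least $q+1$ islands at every level in $[q+1,\ell-q]$.

Consider the avoiders $\pi'$ of a fixed length in the following family, which is defined by conditions on the peak and valley letters.
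\begin{itemize}
\item If $m\le4$, the smallest $\ell-2$ letters are called \emph{low}, and they form three islands.
\item If $m\ge5$, the smallest $\ell-1$ letters are called \emph{low}, they form four islands, and the largest low letter $z$ is a valley.
\end{itemize}
The other letters are \emph{high}. Insert into slots two new letters $x<y$, with values between the low and high letters. Let $f(\pi')$ be the sum of $\eps_x\eps_y$ over the avoiders obtained. If $\sigma$ is balanced, then $\sum f(\pi')=0$. We show instead that every term is nonnegative and, for a suitable length, some term is positive.

\medskip\noindent
\underline{Step 1:} $f(\pi')\ge0$. In an occurrence, distinct islands of the pattern meet disjoint sets of islands of the permutation, at corresponding levels. Suppose $m\le4$ and a new letter plays $k$. The pattern has different numbers of islands at levels $k-1$ and $k$, both at most three. So $k\le3$ or $k\ge\ell-1$.

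Suppose $m\ge5$ and the low letters play exactly $1,\dots,k$. If $5\le k\le\ell-3$, the pattern has four islands at level $k$, one of which is played by $z$ alone. Then $k$ is a valley and level $k-1$ has three islands, which is false. So $k\le4$ or $k\ge\ell-2$. Also, no new letter plays $5$, since level $5$ has five islands.

A new letter playing $\ell$ can be replaced by a high letter from the adjacent gap. Thus only two kinds of occurrences matter. In the \emph{first kind}, all new letters used play valleys. In the \emph{second kind}, one new letter is used and it plays $\ell-1$; we then call its slot \emph{blocked}.

The blocked slots are the ends of a set of consecutive gaps. For three islands this follows from Lemma \ref{lem:hop}. For four islands, $z$ cannot play the peak $\ell-2$, because one island of the pattern would then meet three islands, leaving only one for the other two. So the occurrence uses exactly the low letters other than $z$. This determines its orientation, and either all or none of the slots between two particular low letters are blocked.

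By Lemma \ref{lem:hop}, occurrences of the first kind depend only on the islands $I,J$ that receive $x,y$. Put $\chi(I,J)=1$ if there is no such occurrence, and $\chi(I,J)=0$ otherwise. The signs of the unblocked slots cancel in each island, except in the two islands $I,J$ flanking the blocked gaps, where they sum to $-1$ and $1$. Hence $f(\pi')=0$ if nothing is blocked, and otherwise
\[
f(\pi')=\chi(I,I)+\chi(J,J)-\chi(I,J)-\chi(J,I).
\]
Call an island \emph{safe} if a single new letter there creates no occurrence of the first kind. Two new letters in one island cannot both play valleys of an occurrence, so $\chi(I,I)=1$ exactly when $I$ is safe. Also, $\chi(I,J)=1$ requires both islands to be safe. Thus $f(\pi')\ge0$, with strict inequality if one of $I,J$ is safe and $\chi(I,J)=0$.

\medskip\noindent
\underline{Step 2:} A positive term for $m\le4$. The table covers all seven nested patterns. Barred letters are high and are compared among themselves in the usual way. Islands are numbered from the left. The last column gives an occurrence of $\sigma^r$ showing that $\chi(I,J)=0$.
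\[
\begin{array}{c|c|c|c|c}
\sigma&\pi'&I,J&\text{safe}&\text{occurrence}\\ \hline
1627453&\ol{3547}\,1\,\ol6\,2\,\ol2\,453&1,2&2&\ol{3547}\,x\,\ol6\,2\\
2617354&\ol{45}\,2\,\ol7\,1\,\ol6\,354&1,2&2&\ol{45}\,x\,\ol7\,1\,\ol6\,3\\
392815476&\ol{6745}\,3\,\ol8\,2\,\ol9\,15476&2,3&2&\ol{6745}\,3\,\ol8\,x\,\ol9\,y\\
392816475&\ol{5746}\,3\,\ol8\,2\,\ol9\,16475&2,3&2&\ol{5746}\,3\,\ol8\,x\,\ol9\,y\\
293816574&\ol{4756}\,2\,\ol8\,3\,\ol9\,16574&2,3&3&\ol{4756}\,2\,\ol8\,x\,\ol9\,4\\
283917564&\ol{4657}\,2\,\ol9\,3\,\ol8\,17564&1,2&1&\ol{4657}\,2\,\ol9\,y\,\ol8\,4\\
382917465&\ol{5647}\,3\,\ol9\,2\,\ol{83}\,17465&1,2&1&\ol{5647}\,3\,\ol9\,y\,\ol{83}
\end{array}
\]
In each row the low letters form $\sigma$ without its two largest letters. The two gaps are in the wrong order of size to complete it, and the gap between $I$ and $J$ is blocked. To confirm avoidance and safety, it remains to inspect occurrences with at most three non-high letters, and in the third row those with five. None arises.

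\medskip\noindent
\underline{Step 3:} A positive term for $m\ge5$. Write one of $\sigma,\sigma^r$ as $A\,(\ell-1)\,B\,\ell\,C$. Let $\tau\in\{\sigma,\sigma^r\}$ have the letters $1,2,3$ in the order $123$, $231$ or $312$. Bar the letters $4,\dots,\ell$ of $\tau$, put $z=\ell-1$, and form $\pi'$ by substituting
\[
(1,2,3)\mapsto
\begin{cases}
(z,\ A,\ B\ol3C)&\text{for the order }123,\\
(B\ol3C,\ z,\ A)&\text{otherwise.}
\end{cases}
\]
The islands $A$ and $B$ are consecutive, and the gap between them is blocked. A new letter attached to $A$ completes an occurrence of $\tau$, so $\chi(A,B)=0$. It remains to show that $\pi'$ is an avoider and that $B$ is safe.

An occurrence in $\pi'$ with at least $\ell-2$ low letters uses all of $A,B,C$, as in Step 1. The letter playing $\ell-1$ lies between $A$ and $B$, so it exceeds $\ol3$. This is impossible, since $\ol3$ must play $\ell$.

Now attach $x$ to $B$, and consider an occurrence with at most four non-high letters. If there are four, they lie in the four islands. Then $\ol3$ plays $5$ as a peak, although $5$ is a valley. So there are at most three, and $4,\dots,\ell$ are played by all the high letters but one.

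Suppose the omitted letter is not $\ol3$. Then $5,\dots,\ell$ are played by all but one of the barred letters of $\tau$. Among those, the largest and the $(q+1)$st largest are in the same positional order as in $\tau$, which is opposite to their order in $\tau^r$. So the occurrence is one of $\tau$. By \eqref{eq:del}, $\ol3$ is then adjacent to $\ol4$ in the word of high letters. But its neighbors in that word are peaks of $\tau$, and $4$ is a valley.

Hence the omitted letter is $\ol3$, the occurrence is one of $\tau$, and each of $1,2,3$ is played by a letter standing in its original place. This requires a letter of $A$ to exceed $z$, a contradiction. So $f(\pi')>0$.
\end{proof}

\section{Concluding remarks and open problems}
Section \ref{sec:rest} restricts the peak and valley letters, while \eqref{eq:FS} sums over all choices of them. We have not excluded cancellation between different choices, which is why Theorem \ref{thm:weak} has exceptions. We expect that none of them is admissible.

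\begin{conjecture}
No pattern of length at least $5$ is admissible.
\end{conjecture}

The actions of Section \ref{sec:exist} were obtained by counting. Fu, Lin, and Zeng \cite[Remark 3.9]{FLZ} asked for a direct action on di-sk trees, and our product formula suggests a sharper version of their question.

\begin{prob}
Describe a Foata--Strehl action on separable permutations by local moves on di-sk trees.
\end{prob}

\end{document}
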